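\documentclass[a4paper,10pt]{amsart}
\usepackage{a4wide,amssymb,amsmath,amsthm,booktabs,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\T}{\top}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cT}{\mathcal T}
\newcommand{\eps}{\varepsilon}
\newcommand{\ps}[1]{\langle #1\rangle}
\DeclareMathOperator{\Vol}{Vol}

\title[Universality for Wishart Lotka-Volterra systems]{Equilibria of large Lotka-Volterra systems\\ with Wishart interactions: the exact range of universality}
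\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study Lotka-Volterra systems with $N$ species, nonnegative growth rates and interaction matrix $B^\T B/(\kappa P)$. The $P\times N$ matrix $B$ has independent standardized entries with uniformly bounded moments of each order, and $N/P\to c$. For $\kappa>(1+\sqrt c)^2$, Akjouj, Hachem, Ma\"ida and Najim showed that there is a globally stable equilibrium whose limiting distribution does not depend on the law of the entries. Their formula makes sense for all $\kappa>(1+\sqrt{c/2})^2$. We find the smallest constant that can replace $(1+\sqrt c)^2$ simultaneously for all such models. It equals $(1+\sqrt{c/2})^2$ if and only if $c\le2$. For $c>2$ it is an explicit larger number, equal to $c+(1+o(1))\sqrt{c/\log c}$ for large $c$, and below it the conclusion fails for suitable i.i.d.\ entries with two values. For $c>2$ we also show that the worst-case threshold for explosion in finite time is $c+2$.
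\end{abstract}

\maketitle

\section{Introduction}

\subsection*{Lotka-Volterra systems with trait-based interactions}
A standard model for the abundances $x(t)\in\RR_+^N$ of $N$ interacting species is the Lotka-Volterra (LV) system
\begin{equation}\label{LV}
\frac{dx}{dt}=x\odot\big(r-x+\Sigma x\big),\qquad x(0)\in(0,\infty)^N,
\end{equation}
where $r\in\RR_+^N$ collects the growth rates and $\odot$ is the entrywise product. In the Wishart model, species $i$ is described by $P$ traits, which form column $i$ of a random $P\times N$ matrix $B$, and
\begin{equation}\label{wishart}
\Sigma=\frac{B^\T B}{\kappa P},\qquad \frac NP\to c\in(0,\infty).
\end{equation}
The interactions become stronger as $\kappa>0$ decreases.

Akjouj, Hachem, Ma\"ida and Najim \cite[Theorems 2 and 4]{AHMN} analysed this model for $\kappa>(1+\sqrt c)^2$. In that range $\|\Sigma\|<1$, so that \eqref{LV} has a globally stable equilibrium. Using Approximate Message Passing (AMP), they computed the limiting distribution of its components. They also showed that this distribution is \emph{universal}: it is the same for Gaussian and non-Gaussian traits. It is described by three scalar equations, which they proved to be solvable in the larger range
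\[
\kappa>\kappa_0:=\big(1+\sqrt{c/2}\big)^2 .
\]
It is natural to ask how much of the interval between $\kappa_0$ and $(1+\sqrt c)^2$ can be added to their universality theorem.

\subsection*{The range of universality}
We answer this question for independent entries with uniformly bounded moments. If $c\le2$, the whole interval can be added. If $c>2$, the theorem extends down to
\[
\kappa_\star(c)=c+\frac1{\PP(Z>t_c)},\qquad\text{where}\qquad c\,\PP(Z>t_c)^2=\EE(t_c+Z)_+^2,\quad Z\sim\cN(0,1),
\]
and no further. The counterexamples have i.i.d.\ entries with two values, drawn from a law that does not depend on $N$. More precisely, for each distribution of the growth rates, a single inequality between the parameters of \cite{AHMN} decides whether the equilibrium is universal. We leave open only the case of equality.

The obstruction comes from a rare trait. The species that carry it support one another, and a positive fraction of $\|x\|^2$ can concentrate on them. This has no counterpart in the Gaussian model, where all directions in trait space are equivalent. Most of our work consists in showing that no other trait distribution does worse.

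\subsection*{Earlier work and methods}
The large-$N$ equilibria of random LV systems were described at a physical level of rigor by Bunin \cite{Bunin} and Galla \cite{Galla}, and in \cite{RCG} for interactions given by niche overlap. The AMP approach of \cite{AHMN} was extended to sparse variance profiles in \cite{Hachem} and to elliptic matrices in \cite{GHN}. These extensions retain a spectral condition on the whole interaction matrix, which provides uniqueness of the equilibrium from the outset. The constant $\kappa_0$ is the squared value of nonnegative principal component analysis for a Gaussian matrix, computed by Montanari and Richard \cite{MR}.

Condensation on a few rows of $B$ is the retrieval phenomenon of Hopfield networks. See \cite{AGS}, as well as \cite{Treves} for threshold-linear units and \cite{BGST} for the role of the pattern distribution. We borrow from this literature the idea of keeping the condensed rows as they are and treating the others as Gaussian. The free energy of the Hopfield model is the subject of the recent rigorous works \cite{CCM,ABCHIM}. Global stability requires information of a different kind, since it concerns all equilibria, whatever their energy.

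We obtain this information from a first moment computation of Kac-Rice type. Such computations were carried out for LV systems in the physics paper \cite{Ros}. Their use to exclude \emph{approximate} critical points was developed for spherical spin glasses by Huang and Sellke \cite{HS}. We pass to non-Gaussian entries by Lindeberg's method applied to a smoothed maximum, as in \cite{Chatterjee}.

\subsection*{Outline of the article}
Section \ref{sec:results} contains the assumptions and the results. The positive result, Theorem \ref{th:pos}, is proved in Section \ref{sec:pos}. The counterexamples and the optimal constant are treated in Section \ref{sec:neg}. Three auxiliary lemmas are proved in the appendix.

\subsection*{Main notations}
We write $u_\pm=\max(\pm u,0)$ and $[N]=\{1,\dots,N\}$. Real functions and inequalities apply to vectors entrywise. The symbol $\|\cdot\|$ denotes the Euclidean or the spectral norm, and $\|\cdot\|_2$ the $L^2$ norm of a random variable. For $S\subset[N]$, $D_S$ is the coordinate projection onto $S$. We set $\mu^{r,x}=N^{-1}\sum_i\delta_{(r_i,x_i)}$, and define $\mu^r$ likewise. The quadratic Wasserstein space and its distance are $\cP_2$ and $d_2$.

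The variable $Z$ is standard Gaussian and independent of everything else. Its density is $\phi$ and its distribution function is $\Phi$. We put
\[
h(u)=\EE(u+Z)_+,\qquad m(u)=\EE(u+Z)_+^2 .
\]
Then $h'=\Phi$, $m'=2h$, $h(u)=u+h(-u)$ and $m(u)=uh(u)+\Phi(u)$.

\section{Problem statement, assumptions, and main results}\label{sec:results}

\subsection{The model and the predicted equilibrium}

\begin{assumption}\label{ass:r}
The vector $r=r_N\in\RR_+^N$ is independent of $B$. Almost surely, $\mu^r$ converges in $\cP_2(\RR)$ to the law of a random variable $\bar r\ge0$ with $\PP(\bar r>0)>0$.
\end{assumption}

\begin{assumption}\label{ass:B}
The matrix $\Sigma$ is given by \eqref{wishart}. The entries of $B=B_N$ are independent and centered, have variance one, and satisfy $\sup_{N,i,j}\EE|B_{ij}|^k<\infty$ for every $k$.
\end{assumption}

The scalar equations of \cite{AHMN}, in the positive unknowns $(\delta,\tau,\gamma)$, are
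\begin{equation}\label{sys}
\kappa=(\delta+c\gamma)\Big(1+\frac1\delta\Big),\qquad
\delta^2=c\,\EE\, m(\bar r/\tau),\qquad \gamma=\EE\,\Phi(\bar r/\tau).
\end{equation}
The last two define $\delta$ and $\gamma$ as continuous increasing functions of $1/\tau$, with $\delta^2>c\gamma>c/2$. The function $(d,y)\mapsto(d+y)(1+1/d)$ increases in both variables when $d^2>y$. Hence $\kappa$ increases from $\kappa_0$ to $\infty$ with $1/\tau$. So \eqref{sys} has a solution exactly when $\kappa>\kappa_0$, this solution is unique, and $\delta,\gamma$ increase continuously with $\kappa$. Note also that $\kappa<(1+\delta)^2$. The predicted abundance is
\[
\bar x=(1+1/\delta)(\bar r+\tau Z)_+ .
\]

We say that the model has \textbf{property (U)} if, almost surely, \eqref{LV} has a globally stable equilibrium $x^\star$ for all large $N$, and
\[
\mu^{r,x^\star}\xrightarrow[N\to\infty]{\cP_2(\RR^2)}\cL(\bar r,\bar x).
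\]
Here ``globally stable'' means Lyapunov stable and attracting every trajectory that starts in $(0,\infty)^N$. When $r=\mathbf 1$, the displayed convergence is just that of $\mu^{x^\star}$, as stated in \cite{AHMN}.

\subsection{A sharp criterion}

\begin{theorem}\label{th:pos}
Let Assumptions \ref{ass:r} and \ref{ass:B} hold, and let $\kappa>\kappa_0$.
\begin{enumerate}[label=(\roman*)]
\item If
\begin{equation}\label{crit}
\delta>c(1-\gamma),
\end{equation}
then (U) holds. Moreover, the proportion of positive components of $x^\star$ converges a.s.\ to $\gamma$.
\item If the entries of $B$ are Gaussian, the same conclusions hold as soon as $\kappa>c$.
\end{enumerate}
\end{theorem}

For $q\in(0,1)$, let $\nu_q$ be the standardized Bernoulli law. It gives mass $q$ to $\sqrt{(1-q)/q}$ and mass $1-q$ to $-\sqrt{q/(1-q)}$.

\begin{theorem}\label{th:neg}
Let Assumption \ref{ass:r} hold, let $\kappa>\kappa_0$, and suppose that $\delta<c(1-\gamma)$. Let the entries of $B$ be i.i.d.\ with law $\nu_q$, where $q$ is fixed and small enough. Then (U) fails. More precisely, there is $\eta>0$ such that a.s., for all large $N$, there is a nonempty open set of initial conditions whose trajectories are either unbounded or converge to an equilibrium $x$ with
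\[
\frac{r\cdot x}N\ge\EE[\bar r\bar x]+\eta .
\]
\end{theorem}

Optimizing over the growth rates gives the best constant. For $c>2$, the equation $c\,\Phi(-t)^2=m(t)$ has a unique solution $t_c$, which is positive. Define
\[
\kappa_\star(c)=\begin{cases}(1+\sqrt{c/2})^2&\text{if }c\le2,\\[2pt] c+1/\Phi(-t_c)&\text{if }c>2.\end{cases}
\]

\begin{theorem}\label{th:const}
\begin{enumerate}[label=(\roman*)]
\item If $\kappa>\kappa_\star(c)$, then (U) holds under Assumptions \ref{ass:r} and \ref{ass:B}.
\item If $c>2$, then $\kappa_0<c+2<\kappa_\star(c)<(1+\sqrt c)^2$. For each $\kappa\in(\kappa_0,\kappa_\star(c))$, there is $q$ such that (U) fails for $r=\mathbf 1$ and i.i.d.\ entries of law $\nu_q$.
\item As $c\to\infty$, $\kappa_\star(c)=c+(1+o(1))\sqrt{c/\log c}$.
\end{enumerate}
\end{theorem}

Some rounded values follow. The ratio $c=10/3$ is the one simulated in \cite{AHMN}.
\begin{center}
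\begin{tabular}{lccccc}
\toprule
$c$&$1$&$2$&$10/3$&$10$&$100$\\
\midrule
solvability of \eqref{sys}: $\kappa_0$&2.91&4&5.25&10.5&65.1\\
optimal constant: $\kappa_\star(c)$&2.91&4&5.62&13.2&107.0\\
constant of \cite{AHMN}: $(1+\sqrt c)^2$&4&5.83&7.98&17.3&121\\
\bottomrule
\end{tabular}
\end{center}

\begin{remark}[interpretation]
Condition \eqref{crit} can be written $c/\kappa+1/(1+\delta)<1$. Informally, the carriers of a rare trait behave like one additional species. Their mutual support is $c/\kappa$, and the feedback they receive through the rest of the community is $1/(1+\delta)$. The condition says that self-regulation exceeds the sum of the two.
\end{remark}

\begin{remark}[scope]
Assumption \ref{ass:B} covers the standard model of \cite[Remark 7]{AHMN}, but not the sparse arrays that \cite[Assumption 9]{AHMN} also allows. The examples of Theorem \ref{th:const}(ii) satisfy every hypothesis of \cite[Theorem 4]{AHMN} except the bound on $\kappa$. For $\max(c,\kappa_0)<\kappa<\kappa_\star(c)$, Theorem \ref{th:pos}(ii) shows that the failure is due to the law of the entries, since (U) holds for Gaussian ones.
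\end{remark}

\subsection{Explosion, and symmetric traits}

\begin{theorem}\label{th:expl}
Let $c>2$ and let Assumptions \ref{ass:r} and \ref{ass:B} hold.
\begin{enumerate}[label=(\roman*)]
\item If $\kappa>c+2$, then a.s., for all large $N$, every trajectory of \eqref{LV} converges.
\item If $\kappa<c+2$ and the entries have law $\nu_q$ with $q$ small enough, then a.s., for all large $N$, the trajectories from a nonempty open set of initial conditions explode in finite time.
\end{enumerate}
\end{theorem}

Thus, between $c+2$ and $\kappa_\star(c)$, the counterexamples of Theorem \ref{th:const}(ii) have bounded dynamics, and they reach equilibria whose mean abundance exceeds the prediction. To first order in $c$, skewness is not needed for (U) to fail.

\begin{proposition}\label{prop:rad}
Let $r=\mathbf 1$ and let the entries of $B$ be independent uniform signs. For every $k<1$ close enough to $1$, property (U) fails at $\kappa=kc$ for all large enough $c$.
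\end{proposition}

\section{Proof of Theorem \ref{th:pos}}\label{sec:pos}

We condition on the growth rates and treat them as deterministic. We write $G=B^\T/\sqrt P$, so that $\Sigma=GG^\T/\kappa$. The rows of $G$ correspond to species and its columns to traits. Theorem \ref{th:expl}(i) is proved along the way.

\subsection{Outline of the proof}

\subsubsection*{Step 1} In Sections \ref{sub:det} and \ref{sub:approx}, we reduce the theorem to the absence of ``bad'' approximate equilibria, namely those which have the wrong distribution or are not strictly stable.

\subsubsection*{Step 2} In Section \ref{sub:moment}, we consider a matrix which is Gaussian except for a few deterministic columns. A first moment bound shows that its approximate equilibria obey a version of \eqref{sys} with an extra field, created by these columns.

\subsubsection*{Step 3} In Sections \ref{sub:cond} and \ref{sub:stab}, we show that \eqref{crit} forces this field to vanish and the equilibrium to be strictly stable.

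\subsubsection*{Step 4} In Section \ref{sub:transfer}, we pass from these partly Gaussian matrices to $G$.

\medskip
A sequence of probabilities is \emph{exponentially small} if it is at most $e^{-\zeta N}$ for some $\zeta>0$ and all large $N$. If this holds along every sequence of choices of a parameter, then it holds uniformly in that parameter, as one sees by taking a nearly worst choice for each $N$.

\subsection{Deterministic facts}\label{sub:det}
An equilibrium is \emph{saturated} if $x=(r+\Sigma x)_+$. This is the linear complementarity problem used in \cite{AHMN}. Set
\[
H(x)=r\cdot x-\frac{\|x\|^2}2+\frac{\|G^\T x\|^2}{2\kappa},\qquad
\lambda_+=\max\{\|G^\T x\|^2:\ x\ge0,\ \|x\|=1\}.
\]

\begin{lemma}\label{lem:det}
\begin{enumerate}[label=(\roman*)]
\item The function $H$ is nondecreasing along trajectories. Every bounded trajectory converges to a saturated equilibrium $x$, and $2H(x)=r\cdot x$.
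\item If $\lambda_+<\kappa$, all trajectories are bounded. If $\lambda_+>\kappa$, the trajectories from a nonempty open set explode in finite time.
\item Suppose that $\lambda_+<\kappa$, and that every saturated equilibrium $x$ satisfies $\|D_SG\|^2<\kappa$ with $S=\{i:(r+\Sigma x)_i\ge0\}$. Then there is exactly one saturated equilibrium, and it is globally stable.
\end{enumerate}
\end{lemma}
The proof is in Appendix \ref{app:det}.

\subsection{Approximate solutions}\label{sub:approx}
For $\lambda\ge\kappa$, let $\delta_\lambda,\tau_\lambda,\gamma_\lambda,\bar x_\lambda$ be defined by \eqref{sys} with $\lambda$ in place of $\kappa$, and let $\theta_\lambda=1/\|\bar x_\lambda\|_2$. Fix a large constant $K$, and fix $0<\eta<\min_{\lambda\in[\kappa,K]}\theta_\lambda$.

An \emph{$\eps$-solution} for an $N\times P$ matrix $\Gamma$ is a tuple $(\lambda,\theta,z,v)\in[\kappa,K]\times[0,K]\times\RR^N\times\RR^P$ such that $x=z_+$ satisfies
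\[
\|x\|^2=N,\qquad \|\theta r+\Gamma v-z\|+\|\Gamma^\T x-\lambda v\|\le\eps\sqrt N .
\]
Put $S=\{i:z_i\ge0\}$. The solution is \emph{bad} if
\[
|\theta-\theta_\lambda|+\Big|\frac{|S|}N-\gamma_\lambda\Big|+d_2\big(\mu^{r,x},\cL(\bar r,\theta_\lambda\bar x_\lambda)\big)\ge\eta
\qquad\text{or}\qquad \|D_S\Gamma\|\ge\sqrt\lambda-\eps .
\]
In particular, every solution with $\theta=0$ is bad. Let $\cB(\eps)$ be the set of matrices that have a bad $\eps$-solution. We treat three settings together:
\begin{itemize}
\item[(A)] $\kappa>\kappa_0$ and \eqref{crit} holds. By monotonicity, \eqref{crit} then holds for all $\lambda\ge\kappa$.
\item[(B)] $c>2$ and $\kappa>c+2$. In this setting, only solutions with $\theta=0$ count in the definition of $\cB(\eps)$.
\item[(G)] $\kappa>\max(c,\kappa_0)$.
\end{itemize}
In all three, $\kappa>\max(c,\kappa_0)$.

The set $\cB(\eps)$ is invariant under right multiplication by orthogonal matrices. It is also stable in the following sense. Given a bad $\eps$-solution for $\Gamma$, choose $u$ with $\|u\|=\sqrt N$ and $\|D_S\Gamma u\|=\|D_S\Gamma\|\sqrt N$, and call $(v,u,x)$ a \emph{witness}. Then
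\begin{equation}\label{robust}
\|(\Gamma'-\Gamma)v\|+\|(\Gamma'-\Gamma)u\|+\|(\Gamma'-\Gamma)^\T x\|\le\eps'\sqrt N
\quad\Longrightarrow\quad\Gamma'\in\cB(\eps+\eps').
\end{equation}

A sequence of deterministic $N\times n$ matrices $C$, with $n\log N=o(N)$, is \emph{admissible} if
\begin{equation}\label{adm}
\|C\|^2\le c+o(1),\qquad \|C^\T f(r)\|=o(\sqrt N)\quad\text{for every Lipschitz }f:\RR\to\RR .
\end{equation}

\begin{proposition}\label{prop:gauss}
Let $C$ be admissible, with $C=0$ in setting (G). Let $p=P-n$, and let $W$ be an $N\times p$ matrix with i.i.d.\ $\cN(0,1/P)$ entries. In each of the three settings, and for every sequence $\eps_N\to0$, the probability that $[C\,|\,W]\in\cB(\eps_N)$ is exponentially small.
\end{proposition}

\begin{proposition}\label{prop:transfer}
Under Assumption \ref{ass:B}, there is a constant $K_1$ such that a.s.\ $\|G\|\le K_1$ for all large $N$. In settings (A) and (B), a.s.\ $G\notin\cB(0)$ for all large $N$.
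\end{proposition}

\begin{proof}[Proof of Theorems \ref{th:pos} and \ref{th:expl}(i)]
Take $K>\max\big(\kappa,K_1^2,(1+K_1^2/\kappa)/\|\bar r\|_2\big)$. Almost surely, $G\notin\cB(0)$ for large $N$. This follows from Proposition \ref{prop:transfer} in settings (A) and (B), and from Proposition \ref{prop:gauss} with $n=0$ for Gaussian entries in setting (G).

Suppose that $\lambda_+\ge\kappa$. A maximizer $x$ in the definition of $\lambda_+$, rescaled so that $\|x\|^2=N$, satisfies the first order condition $x=(Gv)_+$ with $v=G^\T x/\lambda_+$. Then $(\lambda_+,0,Gv,v)$ is a bad $0$-solution, a contradiction. Hence $\lambda_+<\kappa$. In setting (B), Lemma \ref{lem:det} now gives Theorem \ref{th:expl}(i).

In settings (A) and (G), let $x^\star$ be any saturated equilibrium. Since $0\le r\le x^\star-\Sigma x^\star$, the number $\theta=\sqrt N/\|x^\star\|$ is at most $K$ for large $N$. So $(\kappa,\theta,\theta(r+\Sigma x^\star),\theta G^\T x^\star/\kappa)$ is a $0$-solution, and it is not bad. Lemma \ref{lem:det}(iii) gives uniqueness and global stability. Letting $\eta\to0$ along a sequence gives (U) and $|S|/N\to\gamma$. Finally, the proportion of positive components of $x^\star$ is at most $|S|/N$, and its lower limit is at least $\PP(\bar x>0)=\gamma$ by weak convergence.
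\end{proof}

\subsection{A first moment bound}\label{sub:moment}
The proof of Proposition \ref{prop:gauss} occupies Sections \ref{sub:moment}--\ref{sub:stab}. We argue by contradiction and pass to subsequences freely. All error terms $o(\cdot)$ are bounded by deterministic sequences; for vectors, they refer to the norm.

\subsubsection*{Freezing the parameters}
If the proposition is false, then along a subsequence the event that $[C\,|\,W]\in\cB(\eps_N)$ and $\|W\|\le2+\sqrt c$ has probability $e^{-o(N)}$. Write the last component of a bad solution as $(a,v)\in\RR^n\times\RR^p$. Its norm is $O(\sqrt N)$. The possible values of $a$ are therefore covered by $e^{O(n\log N)}=e^{o(N)}$ unit balls.

By the pigeonhole principle, we obtain deterministic vectors $a=a_N$, constants $\lambda,\theta,\sigma,y$, and events $\Omega_N$ of probability $e^{-o(N)}$ with the following property. On $\Omega_N$, $\|W\|\le 2+\sqrt c$, and there is a bad solution with parameters $\lambda+o(1)$ and $\theta+o(1)$ such that $\|v\|/\sqrt P=\sigma+o(1)$, $|S|/P=y+o(1)$, and
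\begin{equation}\label{eqs}
z=\rho+Wv+o(\sqrt N),\qquad W^\T x=\lambda v+o(\sqrt N),\qquad C^\T x=\lambda a+o(\sqrt N).
\end{equation}
Here $\rho=\theta r+Ca$ is deterministic. Set $\chi=\sigma/\sqrt c$. Taking the scalar product of the first equation with $x$ gives
\begin{equation}\label{virial}
\theta\,r\cdot x+\lambda\|a\|^2=(1-\lambda\chi^2)N+o(N).
\end{equation}
The left side is nonnegative, so $\chi\le\lambda^{-1/2}<1$. Note also that $y\le c<\lambda$.

\subsubsection*{One solution produces a large volume of near-solutions}
For $S\subset[N]$ and $w\in\RR^p$, define
\[
z_w=\rho+Ww,\qquad x_w=D_Sz_w,\qquad F_S(w)=\lambda w-W^\T x_w,\qquad\sigma_w=\|w\|/\sqrt P .
\]
The map $F_S$ is affine, with linear part $\lambda I-W^\T D_SW$. Choose $\eps\to0$, with $\eps\ge1/\log N$, so slowly that $\|F_S(v)\|\le\eps^2\sqrt N$ for our solution. Let $T_S$ be obtained from $\lambda I-W^\T D_SW$ by replacing each eigenvalue $u$ with $\max(|u|,\sqrt\eps)$. Every point $w$ of the ellipsoid
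\begin{equation}\label{ellipsoid}
\|T_S(w-v)\|\le(\eps-\eps^2)\sqrt N
\end{equation}
is within $\sqrt{\eps N}$ of $v$. It therefore satisfies
\begin{equation}\label{near}
\begin{gathered}
\|F_S(w)\|\le\eps\sqrt N,\qquad \sigma_w=\sigma+o(1),\qquad |S|/P=y+o(1),\\
\|x_w\|^2=N+o(N),\qquad x_w=(z_w)_++o(\sqrt N).
\end{gathered}
\end{equation}
Let $\cQ$ be the set of all pairs $(S,w)$ that satisfy \eqref{near} with these error terms. Let $\Vol$ be counting measure in $S$ times Lebesgue measure in $w$. Let $V$ be the volume of the ball of radius $\eps\sqrt N$ in $\RR^p$.

When $|S|/P\to y$, the spectral measure of $W^\T D_SW$ tends to the Marchenko-Pastur law $\pi_y$. Its Stieltjes transform $\mathsf g(\omega)=\int(\omega-u)^{-1}\pi_y(du)$ satisfies $\omega=1/\mathsf g+y/(1-\mathsf g)$; see \cite{BS}. Put
\[
\Lambda=\int\log|\lambda-u|\,\pi_y(du).
\]
For fixed $\eps_0>0$, the function $u\mapsto\log\max(|\lambda-u^2|,\eps_0)$ is Lipschitz. Its sum over the singular values of $D_SW$ is thus an $O(1)$-Lipschitz function of the standard Gaussian array $\sqrt PW$. By Gaussian concentration, this sum deviates from its mean by $N^{0.8}$ with probability at most $e^{-N^{3/2}}$, which allows a union bound over $S$. Letting $\eps_0\downarrow0$, we obtain the following for each $\zeta>0$: outside an event of exponentially small probability, $\det T_S\le e^{P\Lambda+\zeta N/2}$ for all $S$ of the size prescribed in \eqref{near}. Hence, with probability $e^{-o(N)}$,
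\begin{equation}\label{lower}
\Omega_N\text{ holds and the ellipsoid \eqref{ellipsoid} has volume at least }Ve^{-P\Lambda-\zeta N}.
\end{equation}

\subsubsection*{The expected volume}
Fix $S$ and $w\ne0$. The vector $z_w$ has law $\cN(\rho,\sigma_w^2I)$ and is independent of $\widetilde W=W(I-ww^\T/\|w\|^2)$. Projecting $F_S(w)$ on $w$ and on $w^\perp$, we see that $(S,w)\in\cQ$ implies
\begin{equation}\label{split}
x_w\cdot(z_w-\rho)=\lambda\|w\|^2+o(N),\qquad\|\widetilde W^\T x_w\|\le\eps\sqrt N .
\end{equation}
Given $z_w$, the vector $\widetilde W^\T x_w$ is an isotropic Gaussian in dimension $p-1$, with variance $\|x_w\|^2/P=c+o(1)$. Bounding its density by its maximum, the second event in \eqref{split} has conditional probability at most
\begin{equation}\label{smallball}
V(2\pi c)^{-P/2}e^{o(N)}.
\end{equation}
If $\sigma=0$, then $w$ lies in a ball of radius $o(\sqrt P)$, so $N^{-1}\log(\EE\Vol(\cQ)/V)\to-\infty$. This contradicts \eqref{lower}. Thus $\sigma>0$, and $w$ lies in a ball of volume
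\begin{equation}\label{ballw}
(2\pi e\sigma^2)^{P/2}e^{o(N)}.
\end{equation}

To integrate over $z_w$, fix $b\in(0,1)$ and make the change of variables
\[
Y_w=(I-bD_S)z_w,\qquad g=(Y_w-\rho)/\sigma_w .
\]
The map $z_w\mapsto Y_w$ has Jacobian $(1-b)^{|S|}$. By \eqref{near} and \eqref{split},
\[
\|g\|^2-\frac{\|z_w-\rho\|^2}{\sigma_w^2}
=\frac{b^2\|x_w\|^2-2b\,x_w\cdot(z_w-\rho)}{\sigma_w^2}
=P\Big(\frac{b^2}{\chi^2}-2\lambda b\Big)+o(N).
\]
So, on the relevant set, the density of $g$ equals the standard Gaussian density times
\begin{equation}\label{tilt}
\exp\Big(P\Big[-y\log(1-b)-\lambda b+\frac{b^2}{2\chi^2}\Big]+o(N)\Big).
\end{equation}

It remains to sum over $S$. The last condition in \eqref{near} gives $\|D_SY_w-(Y_w)_+\|\le\omega_N\sqrt N$ for some $\omega_N\downarrow0$. For given $w$ and $g$, the number $\mathsf n(g)$ of sets $S$ with this property is at most
\[
e^{\omega_NN}\prod_{i\le N}\big(1+e^{-Y_{w,i}^2/\omega_N}\big).
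\]
For a standard Gaussian $g$, it follows that
\begin{equation}\label{count}
\EE\,\mathsf n(g)^2\le e^{2\omega_NN}\big(1+3\sqrt{\omega_N}/\sigma_w\big)^N=e^{o(N)}.
\end{equation}
Combining \eqref{smallball}--\eqref{count}, we obtain
\begin{equation}\label{upper}
\EE\Vol(\cQ)\le Ve^{P(\Theta(b)-\Lambda)+o(N)},\qquad
\Theta(b):=\Lambda+\frac12+\log\chi-y\log(1-b)-\lambda b+\frac{b^2}{2\chi^2}.
\end{equation}

\begin{lemma}\label{lem:var}
Let $\lambda>1$, $0\le y<\lambda$ and $0<\chi\le\lambda^{-1/2}$. There is $b\in(0,\chi]$ such that $\Theta(b)\le0$, and such that equality implies one of the following:
\begin{enumerate}[label=(\alph*)]
\item $b=\chi=1/(1+d)$, where $d>\sqrt y$ and $\lambda=(d+y)(1+1/d)$;
\item $\chi=\lambda^{-1/2}$ and $y\ge(\sqrt\lambda-1)^2$.
\end{enumerate}
\end{lemma}
The proof is in Appendix \ref{app:var}. From now on, $b$ is given by this lemma. Comparing \eqref{lower} with \eqref{upper} shows that $\Theta(b)=0$. Hence (a) or (b) holds.

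\subsubsection*{Selecting a typical near-solution}
Let $Y=\rho+\sigma g$, and let $\Pi$ be the orthogonal projection on the span of $r$ and the columns of $C$. Consider the statements
\begin{enumerate}[label=(T\arabic*)]
\item $d_2(\mu^{r,g},\cL(\bar r,Z))=o(1)$;
\item $\|Y_+\|^2=\sigma^2\sum_im(\rho_i/\sigma)+o(N)$, and $\#\{i:Y_i>u\}=\sum_i\Phi((\rho_i-u)/\sigma)+o(N)$ for each rational $u$;
\item $\Pi\big(Y_+-\sigma h(\rho/\sigma)\big)=o(\sqrt N)$ and $\Pi\big(g\odot1_{\{Y>0\}}-\phi(\rho/\sigma)\big)=o(\sqrt N)$.
\end{enumerate}
For a standard Gaussian $g$, each of these relations holds with any fixed tolerance outside an event of exponentially small probability. For (T1) and (T2), this follows from Gaussian concentration and Hoeffding's inequality. The vectors projected in (T3) have independent, centered, uniformly sub-Gaussian coordinates, so a net of the unit sphere of the range of $\Pi$, which has dimension $o(N)$, suffices. By \eqref{count} and the Cauchy-Schwarz inequality, requiring one of these relations to fail multiplies the bound \eqref{upper} by an exponentially small factor.

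We need one further property. Let $E_0$ be the space of vectors supported on $S$ and orthogonal to $x_w$. Let $E_1\subset E_0$ be the projection on $E_0$ of the span of $z_w-\rho$ and the columns of $C$. The property is
\begin{enumerate}[label=(T\arabic*),start=4]
\item $\|\widetilde W^\T\xi\|\le(1+o(1))\|\xi\|+\sqrt y\,\operatorname{dist}(\xi,E_1)$ for all $\xi\in E_0$.
\end{enumerate}
Given $z_w$, the Chevet-Gordon inequality \cite[Section 8.7]{Ver} states that for any set $U$ of unit vectors,
\[
\EE\sup_{\xi\in U}\|\widetilde W^\T\xi\|\le1+P^{-1/2}\,\EE\sup_{\xi\in U}g'\cdot\xi,\qquad g'\sim\cN(0,I_N).
\]
For the unit vectors of $E_0$ within distance $u$ of $E_1$, the last expectation is at most $\sqrt{n+1}+u\sqrt{|S|}$. Using a finite grid of values of $u$ and Gaussian concentration, we see that (T4) holds with any fixed tolerance outside an event of exponentially small conditional probability. Given $z_w$, this event is independent of $\widetilde W^\T x_w$, because $E_0\perp x_w$. So the failure of (T4) also multiplies \eqref{upper} by an exponentially small factor.

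Fix a tolerance and finitely many of these relations. Since $\Theta(b)=0$, the pairs of $\cQ$ that violate one of them have expected volume at most $Ve^{-P\Lambda-2\zeta N}$ for some $\zeta>0$. By Markov's inequality and \eqref{lower}, with positive probability the ellipsoid contains a point $w$ that violates none. A diagonal extraction now gives a \emph{deterministic} sequence of matrices $W$, bad solutions, and points $w=v+o(\sqrt N)$ satisfying \eqref{eqs}, \eqref{near} and (T1)--(T4). We work along this sequence.

Since $D_SY_w=(1-b)x_w$ and $Y_w=Y+o(\sqrt N)$, we have
\begin{equation}\label{xY}
x=x_w+o(\sqrt N)=\frac{Y_+}{1-b}+o(\sqrt N),\qquad |S\,\triangle\,\{i:Y_i>0\}|=o(N).
\end{equation}
The second relation follows from $D_SY=Y_++o(\sqrt N)$, because by (T2) only $O(uN)+o(N)$ coordinates of $Y$ lie in $[-u,u]$.

\subsection{Absence of condensation}\label{sub:cond}
Put $t=\theta/\sigma$ and $s=Ca/\sigma$, so that $\rho/\sigma=tr+s$. The vector $s$ is the field created by the non-Gaussian traits. We write $\ps{\cdot}$ for the limit of the average of the coordinates of a vector; products are entrywise. The averages used below are bounded, and we assume that they converge. By \eqref{adm}, (T2) and \eqref{xY},
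\begin{equation}\label{orth}
\ps{sf(r)}=0\quad\text{for Lipschitz }f,\qquad\qquad y=c\ps{\Phi(tr+s)}.
\end{equation}

We first exclude case (b) of Lemma \ref{lem:var}. In that case \eqref{virial} gives $a=o(\sqrt N)$ and $\theta\,r\cdot x=o(N)$. By (T3) and \eqref{xY}, $r\cdot x/N\ge\sigma h(0)\EE\bar r+o(1)$. Hence $\theta=0$, and $y=c/2$. But $c/2<(\sqrt\lambda-1)^2$ because $\lambda>\kappa_0$. So case (a) holds.

Set $A=d+y=\lambda d/(1+d)$ and $\alpha^2=\lim c\|a\|^2/(\sigma^2N)$. By \eqref{adm}, $\ps{s^2}\le\alpha^2$. We have $\sigma^2=c/(1+d)^2$ and $1/(1-b)=1+1/d$. Inserting \eqref{xY}, (T2) and (T3) into the identities $\|x\|^2=N$ and $\lambda\|a\|^2=x\cdot Ca+o(N)$, we obtain
\begin{equation}\label{RS}
d^2=c\ps{m(tr+s)},\qquad A\alpha^2=c\ps{s\,h(tr+s)}.
\end{equation}

We claim that $\alpha=0$. In setting (G), this follows from \eqref{eqs}, since $C=0$. In the other two settings we compare $(d,y)$ with a reference pair $(d_0,y_0)$. In (A), take $d_0=\delta_\lambda$ and $y_0=c\gamma_\lambda$. In (B), take $y_0=c/2$ and let $d_0>c/2$ solve $\lambda=(d_0+y_0)(1+1/d_0)$; such a $d_0$ exists because $\lambda>c+2$. In both cases,
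\[
A_0:=d_0+y_0=\frac{\lambda d_0}{1+d_0}>c .
\]
Suppose that $\alpha>0$. We shall derive incompatible bounds on $y-y_0$ in terms of
\[
\Delta:=\ps{s^2}-\ps{s\,h(tr+s)}=\big\langle s\,\big(h(-tr)-h(-tr-s)\big)\big\rangle .
\]
The second expression comes from $h(u)=u+h(-u)$ and \eqref{orth}. It shows that $\Delta\ge0$. By \eqref{RS},
\begin{equation}\label{Delta}
0\le c\Delta\le(c-A)\alpha^2 .
\end{equation}
Hence $A\le c<A_0$, and so $d<d_0$.

\subsubsection*{Lower bound}
Since $m(u)-\Phi(u)=uh(u)$ and $tr\ge0$, \eqref{orth} and \eqref{RS} give $d^2-y\ge A\alpha^2$. Therefore
\[
\frac{(1+d)(1+d_0)}\lambda-1>\frac{(1+d)^2}\lambda-1=\frac{d^2-y}A\ge\alpha^2 .
\]
Moreover $A_0-A=\lambda(d_0-d)/((1+d)(1+d_0))$. Using \eqref{Delta}, we get
\begin{equation}\label{ylow}
y-y_0=(d_0-d)-(A_0-A)=(A_0-A)\Big(\frac{(1+d)(1+d_0)}\lambda-1\Big)>(c-A)\alpha^2\ge c\Delta .
\end{equation}

\subsubsection*{Upper bound}
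For $u\ge0$ and $\ell\in\RR$, we have
\begin{equation}\label{pointwise}
\Phi(u+\ell)-\Phi(u)-\ell\phi(u)\le\ell\big(h(-u)-h(-u-\ell)\big).
\end{equation}
Indeed, for $\ell\ge0$ the left side is nonpositive by concavity, and the right side is nonnegative. For $\ell<0$, the two sides are the integrals over $\omega\in[0,|\ell|]$ of $\phi(u)-\phi(u-\omega)$ and of $|\ell|\,\Phi(\omega-u)$. The first integrand is nonpositive when $\omega\le u$. When $\omega>u$, it is at most $|\ell|\sup|\phi'|\le|\ell|/2\le|\ell|\,\Phi(\omega-u)$.

Averaging \eqref{pointwise} and using \eqref{orth} gives $y\le c\,\EE\Phi(t\bar r)+c\Delta$. In setting (B), $t=0$, so $c\,\EE\Phi(t\bar r)=y_0$. In setting (A), the convexity of $m$ together with \eqref{orth} and \eqref{RS} gives $c\,\EE m(t\bar r)\le d^2<\delta_\lambda^2$. Hence $t<1/\tau_\lambda$, and $c\,\EE\Phi(t\bar r)\le y_0$. In both settings $y-y_0\le c\Delta$, which contradicts \eqref{ylow}.

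\medskip
Thus $\alpha=0$, that is, $a$ and $s$ are $o(\sqrt N)$. We are left with
\[
\lambda=(d+y)(1+1/d),\qquad d^2=c\,\EE m(t\bar r),\qquad y=c\,\EE\Phi(t\bar r).
\]
The value $t=0$ would give $d^2=y$, which is excluded in case (a). This finishes the proof in setting (B). In the other settings, uniqueness in \eqref{sys} gives $(d,t,y)=(\delta_\lambda,1/\tau_\lambda,c\gamma_\lambda)$. Then \eqref{xY} reads
\[
x=\theta(1+1/\delta_\lambda)(r+\tau_\lambda g)_++o(\sqrt N).
\]
By (T1) and $\|x\|^2=N$, we get $\theta=\theta_\lambda$ and $\mu^{r,x}\to\cL(\bar r,\theta_\lambda\bar x_\lambda)$. Also $|S|/N\to\gamma_\lambda$. So the first alternative in the definition of a bad solution fails for large $N$.

\subsection{Strict stability}\label{sub:stab}
To exclude the second alternative, we show that $\limsup\|D_S[C\,|\,W]\|^2<\lambda$. For $\xi$ supported on $S$,
\[
\|[C\,|\,W]^\T\xi\|^2=\|[C\,|\,k]^\T\xi\|^2+\|\widetilde W^\T\xi\|^2,\qquad
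k:=\frac{D_S(z_w-\rho)}{\|w\|}=\frac{D_Sg}{\sqrt P}+\frac{b\,x_w}{\|w\|}.
\]
Let $e=x_w/\|x_w\|$, and write $k=k_0e+k_1$ with $k_1\in E_1$. By \eqref{split}, $k_0\to\lambda\chi$. For $u\ge0$, we have $\EE[Z^21_{\{Z>-u\}}]=\Phi(u)-u\phi(u)\le\Phi(u)$ and $\EE[Z(u+Z)_+]=\Phi(u)$. Hence (T1) and \eqref{xY} give
\[
\|k_1\|^2=\frac{\|D_Sg\|^2-(g\cdot e)^2}P\le y-\frac{y^2}{d^2}+o(1).
\]
A direct computation then yields
\begin{equation}\label{schur}
1-\frac{k_0^2}\lambda-\frac{\|k_1\|^2}{d+y}\ge\frac{(d^2-y)^2}{d^2(1+d)(d+y)}+o(1),
\end{equation}
and the constant on the right is positive. Next, $C^\T e=o(1)$ by \eqref{eqs}, since $a=o(\sqrt N)$. Also $C^\T D_Sg=C^\T\phi(tr)+o(\sqrt N)=o(\sqrt N)$, by (T1), (T3), \eqref{xY} and \eqref{adm}. Thus $C^\T k_1=o(1)$.

Choose $d'\in(\sqrt y,d)$, and set $A'=d'+y$ and $\lambda'=1+y/d'+A'$. Then $\lambda'<\lambda$. Let $\Pi_1$ be the projection on $E_1$. The matrix
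\[
[C\,|\,k]^\T\Big(\frac{ee^\T}{\lambda'}+\frac{\Pi_1}{A'}\Big)[C\,|\,k]
\]
is block diagonal up to an error of norm $o(1)$. Its blocks have norms at most $\|C\|^2/A'$ and $k_0^2/\lambda'+\|k_1\|^2/A'$. If $d'$ is close enough to $d$, both stay below a constant smaller than one. For the second block this is \eqref{schur}. For the first, either $C=0$, or $d+y>c$ by \eqref{crit}. So the matrix has norm at most one for large $N$.

Decompose a unit vector supported on $S$ as $\xi=\xi_0e+\xi_1+\xi_2$, with $\xi_1\in E_1$ and $\xi_2\in E_0\cap E_1^\perp$. Since $[C\,|\,k]^\T\xi_2=0$, the norm bound just proved gives
\[
\|[C\,|\,k]^\T\xi\|^2\le\lambda'\xi_0^2+A'\|\xi_1\|^2 .
\]
By \eqref{split}, $\widetilde W^\T e=o(1)$. So (T4) gives
\[
\|\widetilde W^\T\xi\|^2\le\big(\|\xi_1+\xi_2\|+\sqrt y\|\xi_2\|\big)^2+o(1)
\le\Big(1+\frac y{d'}\Big)\|\xi_1+\xi_2\|^2+A'\|\xi_2\|^2+o(1).
\]
The sum of these two bounds is $\lambda'+o(1)$. Hence our solution is not bad for large $N$. This contradiction proves Proposition \ref{prop:gauss}.\qed

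\subsection{From Gaussian to general entries}\label{sub:transfer}
We now prove Proposition \ref{prop:transfer}. Set
\[
L=N^{1/100},\qquad M=N^{1/30},\qquad n=\lceil N^{0.94}\rceil .
\]
The following lemma is proved in Appendix \ref{app:lind}.

\begin{lemma}\label{lem:lind}
Let $X$ and $X'$ be families of independent centered variables of variance $1/P$, indexed by the same set of size at most $NP$. Assume that $|X_j|\le L/\sqrt P$ and that $X'$ is Gaussian. Let $(R_\omega)_{\omega\in\cT}$ be smooth functions with $\log|\cT|=O(N\log N)$ and $|\partial_j^kR_\omega|=O(M^{4k})$ uniformly, for $k=1,2,3$. Then, for each fixed $\ell\in\RR$,
\[
\log\EE\exp\big(\ell\max_\omega R_\omega(X)\big)=\log\EE\exp\big(\ell\max_\omega R_\omega(X')\big)+o(N).
\]
\end{lemma}

\subsubsection*{Truncation and regularity}
Truncate the entries of $B$ at $L/2$ and standardize them again. By Assumption \ref{ass:B} and the Borel-Cantelli lemma, this a.s.\ changes $G$ by at most $1/N$ in norm for large $N$. By \eqref{robust}, we may therefore assume that $|B_{ij}|\le L$, provided that we exclude $G\in\cB(\eps_N)$ with $\eps_N=O(1/N)$.

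Let $(f_k)$ be a sequence of Lipschitz functions that is dense in $L^2(\cL(\bar r))$. Call $G$ \emph{regular} if $\|G\|\le K_1$ and if, for all $I\subset[N]$ and $J\subset[P]$ of size $n$,
\begin{itemize}
\item $\|G_{IJ}\|\le\iota_N$, and the singular values of the $n\times P$ matrix $G_{I\bullet}$ lie in $[1-\iota_N,1+\iota_N]$;
\item $\|G_{\bullet J}\|^2\le c+\iota_N$, and $\|G_{\bullet J}^\T f_k(r)\|\le\iota_N\|f_k(r)\|$ for all $k\le N$.
\end{itemize}
For suitable $K_1$ and $\iota_N\to0$, the matrix $G$ is a.s.\ regular for large $N$. Here are the three estimates needed.

First, Lata\l a's theorem \cite{Latala} gives $\EE\|G\|=O(1)$ for independent centered entries with $\EE B_{ij}^4=O(1)$. Talagrand's concentration inequality for convex Lipschitz functions then gives a summable bound on $\PP(\|G\|>K_1)$.

Second, let a $k\times n$ matrix, $k\ge n$, have independent standardized entries bounded by $L$. By \cite[Theorem 4.6.1]{Ver}, with probability at least $1-2e^{-u^2}$, its singular values are within $O(L^2(\sqrt n+u))$ of $\sqrt k$. We take $u^2=4n\log N$ and a union bound over $I$ and $J$, noting that $L^2\sqrt{n\log N/N}\to0$.

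Third, by Hoeffding's inequality, a.s.\ for large $N$ all coordinates of $G^\T f_k(r)$, $k\le N$, are bounded by $L(\log N)\|f_k(r)\|/\sqrt P$. This suffices because $L(\log N)\sqrt{n/P}\to0$.

By density of $(f_k)$, every sequence of submatrices $G_{\bullet J}$ of regular matrices is admissible.

\subsubsection*{Isolating the large coordinates}
Suppose that $G\in\cB(\eps_N)$ is regular, with witness $(v,u,x)$. These three vectors have norm $O(\sqrt N)$, and $N/M^2=o(n)$. So there are sets $I,J$ of size $n$ such that
\begin{equation}\label{deloc}
x,\ Gv,\ Gu\ \text{ are bounded by $M$ off }I,\qquad v,\ u,\ G^\T x\ \text{ are bounded by $M$ off }J .
\end{equation}
There are $e^{o(N)}$ pairs $(I,J)$. Fix one, and condition on all entries in the rows $I$ or the columns $J$. Let $\mathcal A$ be the set of regular matrices in $\cB(\eps_N)$ that have these entries and a witness satisfying \eqref{deloc}. It suffices to show, along every sequence of such choices with $\mathcal A\neq\emptyset$, that the conditional probability of $G\in\mathcal A$ is exponentially small.

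Let $G'$ be obtained from $G$ by replacing the block $I^c\times J^c$ with i.i.d.\ $\cN(0,1/P)$ entries. Outside an event of exponentially small probability, which we discard, $\|G'\|=O(1)$. We first show that
\begin{equation}\label{hybrid}
\PP\big(G'\in\cB(\eps'_N)\big)\text{ is exponentially small for every sequence }\eps'_N\to0 .
\end{equation}
Let $Q$ be an independent $n\times(P-n)$ matrix with i.i.d.\ $\cN(0,1/P)$ entries. With probability at least $1/2$, its singular values are $1+o(1)$, like those of $G_{IJ^c}$. Both matrices are then within $o(1)$ of matrices with orthonormal rows. Hence there is an orthogonal matrix $O$, depending only on $Q$, such that $\|G_{IJ^c}O-Q\|=o(1)$. For the other values of $Q$, let $O$ be the identity. The matrix $W$ with rows $Q$ on $I$ and $G'_{I^cJ^c}O$ on $I^c$ has i.i.d.\ Gaussian entries. By orthogonal invariance and \eqref{robust}, $G'\in\cB(\eps'_N)$ implies $[G_{\bullet J}\,|\,W]\in\cB(o(1))$ with conditional probability at least $1/2$. So \eqref{hybrid} follows from Proposition \ref{prop:gauss}.

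\subsubsection*{Comparison}
Consider the tuples $\omega=(v,u,x,\Gamma v,\Gamma u,\Gamma^\T x)$, where $\Gamma\in\mathcal A$ and $(v,u,x)$ is a witness for $\Gamma$ satisfying \eqref{deloc}. Let $\cT$ be a $1/N$-net of this set, contained in it, with $\log|\cT|=O(N\log N)$. With $\psi(u)=1-e^{-u^2}$, define
\[
R_\omega(G)=-M^3\Big[\sum_i\psi\big((Gv-\Gamma v)_i\big)+\sum_i\psi\big((Gu-\Gamma u)_i\big)+\sum_j\psi\big((G^\T x-\Gamma^\T x)_j\big)\Big].
\]
By \eqref{deloc}, these functions of the block $I^c\times J^c$ satisfy the hypotheses of Lemma \ref{lem:lind}. They are nonpositive, and $G\in\mathcal A$ implies $\max_\omega R_\omega(G)\ge-1$. The lemma with $\ell=1$ gives
\begin{equation}\label{compare}
\PP(G\in\mathcal A)\le e^{o(N)}\Big(e^{-N}+\PP\big(\max_\omega R_\omega(G')\ge-N\big)\Big).
\end{equation}

\subsubsection*{Removing the large residuals}
Suppose that $R_\omega(G')\ge-N$. Because $\psi$ is bounded, this does not yet make the residuals $(G'-\Gamma)v$, $(G'-\Gamma)u$ and $(G'-\Gamma)^\T x$ small in norm. Let $I'$ and $J'$ be the sets of rows and columns where one of them exceeds $1$ in absolute value. These sets are disjoint from $I$ and $J$, where $G'$ and $\Gamma$ agree. Since $\psi(u)\ge\min(u^2,1)/2$, we have $|I'|+|J'|\le2N/M^3\le n$, and the residuals are $o(\sqrt N)$ off $I'$ and $J'$. By \eqref{deloc}, each of the six vectors of $\omega$, restricted to $I'$ or $J'$, has squared norm at most $2N/M=o(N)$.

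Let $\widehat G$ be an independent copy of $G'$. Let $G''$ agree with $\widehat G$ on the rows $I'$ and the columns $J'$, and with $G'$ elsewhere. Off $I'$,
\[
G''v=G'v+(\widehat G-G')_{\bullet J'}v_{J'}=\Gamma v+o(\sqrt N),
\]
provided that $\|\widehat G\|=O(1)$. On $I'$, we have $\Gamma v=o(\sqrt N)$ and
\[
G''v=\Gamma_{I'J}v_J+\widehat G_{I'J^c}v_{J^c}.
\]
The first term is $o(\sqrt N)$ because $\Gamma$ is regular. The second has conditional mean square norm $O(|I'|)=o(N)$. The same argument applies to $u$, and to $x$ after exchanging rows and columns. By \eqref{robust}, $G''\in\cB(o(1))$ with conditional probability at least $1/2$.

For each fixed pair $(I',J')$, the matrix $G''$ has the law of $G'$, and there are $e^{o(N)}$ such pairs. So \eqref{hybrid} shows that the probability on the right of \eqref{compare} is exponentially small. This proves Proposition \ref{prop:transfer}.\qed

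\section{The counterexamples and the optimal constant}\label{sec:neg}

\subsection{A lower bound on the energy}
Let $\kappa>\kappa_0$. For a nonzero random variable $\bar\rho\ge0$ in $L^2$, define
\[
\cE(\bar\rho)=\sup_{u\ge0}\Big\{\Big(\|(\bar\rho+uZ)_+\|_2+\frac u{\sqrt c}\Big)^2-\frac{\kappa u^2}c\Big\}.
\]

\begin{lemma}\label{lem:energy}
Let $\delta,\tau,\gamma,\bar x$ be defined by \eqref{sys} with $\bar\rho$ in place of $\bar r$, and let $K_2=1+\sqrt\kappa/(\sqrt\kappa-\sqrt{\kappa_0})$.
\begin{enumerate}[label=(\roman*)]
\item The supremum is attained at $u=\tau$. Moreover $\cE(\bar\rho)=\EE[\bar\rho\bar x]$ and $\|\bar x\|_2<K_2\|\bar\rho\|_2$.
\item Suppose also that $\kappa>c$. Let $\rho\in\RR_+^N$ be deterministic, with $\mu^\rho\to\cL(\bar\rho)$ in $\cP_2$. Let $G_1$ be an $N\times(P-1)$ matrix such that $\sqrt PG_1$ has i.i.d.\ entries of law $\nu_q$. Then a.s.
\[
\liminf_N\frac1N\max\Big\{2\rho\cdot x-\|x\|^2+\frac{\|G_1^\T x\|^2}\kappa:\ x\ge0,\ \|x\|\le K_2\|\bar\rho\|_2\sqrt N\Big\}\ge\cE(\bar\rho).
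\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Put $f(u^2)=\EE(\bar\rho+uZ)_+^2$. The function $f$ is concave, since $f'(u^2)=\EE\Phi(\bar\rho/u)$. The expression to be maximized is at most
\[
(1+1/\delta)f(u^2)+(1+\delta-\kappa)u^2/c .
\]
By \eqref{sys}, this bound is an equality at $u=\tau$, and its derivative in $u^2$ vanishes there. So the supremum is attained at $\tau$ and equals $(1+1/\delta)(f(\tau^2)-\gamma\tau^2)=\EE[\bar\rho\bar x]$. Next, $\delta\tau/\sqrt c=\sqrt{f(\tau^2)}\le\|\bar\rho\|_2+\tau/\sqrt2$. Hence
\[
\|\bar x\|_2=\frac{(1+\delta)\tau}{\sqrt c}\le\frac{1+\delta}{1+\delta-\sqrt{\kappa_0}}\|\bar\rho\|_2,
\]
and we conclude using $1+\delta>\sqrt\kappa$.

(ii) Let $W$ be an $N\times(P-1)$ matrix with i.i.d.\ $\cN(0,1/P)$ entries. The proof of Theorem \ref{th:pos}(ii) applies to $[0\,|\,W]$, taking $n=1$ in Proposition \ref{prop:gauss}. Let $x^\star$ be the equilibrium for the growth rates $\rho$, and let $v^\star=W^\T x^\star/\kappa$. Define
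\[
R_{x,v}(W)=2\rho\cdot x-\|x\|^2+2x\cdot Wv-\kappa\|v\|^2 .
\]
Then $R_{x^\star,v^\star}(W)=\rho\cdot x^\star=N\cE(\bar\rho)+o(N)$.

The measure $\mu^{x^\star}$ converges in $\cP_2$. The vector $v^\star$ has norm $O(\sqrt N)$, and its law is rotation invariant because $x^\star$ depends only on $WW^\T$. Hence, given $\zeta>0$, clipping both vectors at a large constant $M_0$ changes $R$ by at most $\zeta N/2$, with probability tending to one.

Let $\Xi$ be the maximum of $R_{x,v}$ over a $1/N$-net, of size $e^{O(N\log N)}$, of the set
\[
x\in[0,M_0]^N,\quad\|x\|\le K_2\|\bar\rho\|_2\sqrt N,\quad v\in[-M_0,M_0]^{P-1}.
\]
Then $\Xi(W)\ge N(\cE(\bar\rho)-\zeta)$ with probability tending to one. As a function of $\sqrt PW$, $\Xi$ is $O(\sqrt N)$-Lipschitz. So, for $\ell>0$, Gaussian concentration gives
\[
\log\EE e^{-\ell\,\Xi(W)}\le-\ell N(\cE(\bar\rho)-2\zeta)+O(\ell^2N).
\]
By Lemma \ref{lem:lind}, the same bound holds for $\Xi(G_1)$ up to $o(N)$. Taking $\ell$ small, Markov's inequality shows that $\PP\big(\Xi(G_1)\le N(\cE(\bar\rho)-3\zeta)\big)$ is exponentially small. Finally, $2x\cdot G_1v-\kappa\|v\|^2\le\|G_1^\T x\|^2/\kappa$.
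\end{proof}

\subsection{Condensation on one trait}
Let $\kappa>\max(c,\kappa_0)$, and let $B$ have i.i.d.\ entries of law $\nu_q$. Here we also allow $r=0$. Let $\xi\in\RR^N$ be the first row of $B$, so that $G=[\xi/\sqrt P\,|\,G_1]$. For $a>0$, we have $(\xi\cdot x)^2/(\kappa P)\ge2a\,\xi\cdot x-\kappa a^2P$. Therefore
\[
2H(x)\ge2(r+a\xi_+)\cdot x-\|x\|^2+\frac{\|G_1^\T x\|^2}\kappa-\kappa a^2P-2a\|\xi_-\|\,\|x\| .
\]
Let $\bar\xi\sim\nu_q$ be independent of $\bar r$. Almost surely, $\|\xi_-\|^2/N\to q$, and the empirical law of $r+a\xi_+$ tends in $\cP_2$ to that of $\bar r+a\bar\xi_+$. Applying Lemma \ref{lem:energy}(ii) conditionally on $\xi$, we get a.s.
\begin{equation}\label{energy}
\liminf_N\frac2N\sup_{x\ge0}H(x)\ge\cE(\bar r+a\bar\xi_+)-\frac{\kappa a^2}c-2aK_2\sqrt q\,(\|\bar r\|_2+a).
\end{equation}
As $q\to0$, $\EE(\bar r+a\bar\xi_++uZ)_+^2\to\EE(\bar r+uZ)_+^2+a^2$. So, for each $u\ge0$, the lower limit as $q\to0$ of the right side of \eqref{energy} is at least
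\[
\Psi(a,u):=\Big(\sqrt{\EE(\bar r+uZ)_+^2+a^2}+\frac u{\sqrt c}\Big)^2-\frac{\kappa(u^2+a^2)}c .
\]

\begin{proof}[Proof of Theorem \ref{th:expl}(ii)]
By Lemma \ref{lem:det}(ii), it is enough to prove that $\lambda_+>\kappa$. The quantity $\lambda_+$ depends neither on $r$ nor on $\kappa$. Also $\kappa_0=c+2-(1-\sqrt{c/2})^2<c+2$. So we may assume that $r=0$ and $\max(c,\kappa_0)<\kappa<c+2$. Then
\[
\Psi\Big(1,\frac2{\sqrt{c-2}}\Big)=\frac{(c+2)(c+2-\kappa)}{c(c-2)}>0 .
\]
For small $q$, \eqref{energy} shows that $H$ takes a positive value on $\RR_+^N$ for large $N$. With $r=0$, this means $\lambda_+>\kappa$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:neg}]
The hypothesis gives $\sqrt{c/2}<\delta<c(1-\gamma)<c/2$, so $c>2$. If $\kappa<c+2$, we apply Theorem \ref{th:expl}(ii). Otherwise $\kappa>\max(c,\kappa_0)$, and \eqref{energy} is available. By Lemma \ref{lem:energy}(i) and \eqref{sys},
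\[
\Psi(a,\tau)=\EE[\bar r\bar x]+a^2\Big(1+\frac1\delta-\frac\kappa c\Big)+O(a^4),\qquad
1+\frac1\delta-\frac\kappa c=\Big(1+\frac1\delta\Big)\frac{c(1-\gamma)-\delta}c>0 .
\]
Choose $a$ small, and then $q$ small. There is $\eta>0$ such that, a.s.\ for large $N$, the open set
\[
\{x\in(0,\infty)^N:\ 2H(x)>N(\EE[\bar r\bar x]+\eta)\}
\]
is nonempty. Lemma \ref{lem:det}(i) gives the statement about trajectories. It is incompatible with (U), which implies $r\cdot x^\star/N\to\EE[\bar r\bar x]$.
\end{proof}

\subsection{Proof of Theorem \ref{th:const}}
(i) If $c\le2$, then $\delta>\sqrt{c/2}\ge c/2>c(1-\gamma)$ for every $\kappa>\kappa_0$, and Theorem \ref{th:pos} applies.

Let $c>2$, and suppose that $\delta\le c(1-\gamma)$. The function $m\circ\Phi^{-1}$ is convex, because its derivative at $\Phi(u)$ is
\[
\frac{2h(u)}{\phi(u)}=2\int_0^\infty\omega\, e^{u\omega-\omega^2/2}\,d\omega,
\]
which increases with $u$. Jensen's inequality and \eqref{sys} give $c(1-\gamma)^2\ge\delta^2/c\ge m(\Phi^{-1}(\gamma))$. Hence $\gamma\le\Phi(t_c)$. Since $(d+c\gamma)(1+1/d)$ increases with $d\ge\sqrt{c\gamma}$,
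\[
\kappa\le c\Big(1+\frac1{c(1-\gamma)}\Big)=c+\frac1{1-\gamma}\le\kappa_\star(c).
\]
So $\kappa>\kappa_\star(c)$ implies \eqref{crit}, and Theorem \ref{th:pos} applies again.

(ii) We have $\kappa_\star(c)-c=1/\Phi(-t_c)=\sqrt{c/m(t_c)}$. Since $t_c>0$, this number lies in $(2,\sqrt{2c})$, which gives the stated inequalities. For $\bar r=1$ and $t=1/\tau$, we have $\delta^2=c\,m(t)$ and $1-\gamma=\Phi(-t)$. So $\delta<c(1-\gamma)$ exactly when $t<t_c$. Moreover $\kappa$ increases with $t$ and equals $\kappa_\star(c)$ at $t_c$. Theorem \ref{th:neg} concludes the proof.

(iii) As $c\to\infty$, we have $t_c\to\infty$, $m(t_c)\sim t_c^2$, and $\log c=\log m(t_c)-2\log\Phi(-t_c)\sim t_c^2$. Hence $\sqrt{c/m(t_c)}\sim\sqrt{c/\log c}$.\qed

\subsection{Proof of Proposition \ref{prop:rad}}
Let $1/2<k<1$, so that $\kappa=kc>\kappa_0$ for large $c$. Let $\xi$ be the first row of $B$, and take $x=\frac k{2k-1}(\mathbf 1+\xi)$. Keeping only the first trait in $\|G^\T x\|^2$, we get a.s.
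\[
\liminf_N\frac{2H(x)}N\ge\frac k{2k-1}\ge1+(1-k).
\]
By Lemma \ref{lem:energy}(i), the predicted mean abundance is $\cE(1)$. As $c\to\infty$, it tends to
\[
\sup_{u\ge0}\big\{\EE(1+uZ)_+^2-ku^2\big\}=1+\sup_{u>0}u^2\big(1-k-m(-1/u)\big).
\]
The last expression is positive only when $m(-1/u)<1-k$, which forces $u\to0$ as $k\uparrow1$. So the limit is $1+o(1-k)$. For $k$ close to $1$ and $c$ large, Lemma \ref{lem:det}(i) contradicts (U), as in the proof of Theorem \ref{th:neg}.\qed

\appendix
\section{Remaining proofs}

\subsection{Proof of Lemma \ref{lem:det}}\label{app:det}
(i) Equation \eqref{LV} reads $\dot x_i=x_i\partial_iH$, so $\dot H=\sum_ix_i(\partial_iH)^2\ge0$. In the variables $u_i=\sqrt{x_i}$, it is the gradient flow of the polynomial $H(u\odot u)/4$. By \L ojasiewicz's theorem \cite{Loj}, every bounded trajectory of an analytic gradient flow converges. At the limit, $x_i\partial_iH=0$ for all $i$, and summing over $i$ gives $2H(x)=r\cdot x$. Also $\partial_iH\le0$ at the limit, since otherwise $x_i(t)$ would grow exponentially. So the limit is saturated.

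(ii) If $\lambda_+<\kappa$, the superlevel sets of $H$ in $\RR_+^N$ are compact, so trajectories are bounded.

Suppose that $\lambda_+>\kappa$. Put $\Sigma_x=\sum_ix_i$, $U=H/\Sigma_x$ and $r_{\max}=\max_ir_i$. The open set $\{U>r_{\max}\}$ in $(0,\infty)^N$ is nonempty, since $H$ grows quadratically along some ray. We have $\dot\Sigma_x=2H-r\cdot x$, and $\dot H\ge\dot\Sigma_x^2/\Sigma_x$ by the Cauchy-Schwarz inequality. On this open set,
\[
\dot U\ge\frac{\dot\Sigma_x(\dot\Sigma_x-H)}{\Sigma_x^2}\ge(2U-r_{\max})(U-r_{\max}).
\]
So the solution cannot exist for all time.

(iii) Consider the $C^1$ function $F(v)=\frac12\|(r+Gv)_+\|^2-\frac\kappa2\|v\|^2$ on $\RR^P$, whose gradient is Lipschitz. Its critical points correspond bijectively to saturated equilibria, through $x=(r+Gv)_+$ and $v=G^\T x/\kappa$. Since $\|(Gv)_+\|^2\le\lambda_+\|v\|^2$, $F$ tends to $-\infty$ at infinity.

Near a critical point, the coordinates of $r+Gv$ outside $S$ remain negative. The bound $\|D_SG\|^2<\kappa$ then makes $F$ strongly concave there. So the critical points are finite in number, and each has an open basin of attraction for the flow $\dot v=\nabla F(v)$. These disjoint basins cover the connected space $\RR^P$. Hence there is only one critical point.

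By (i) and (ii), every LV trajectory converges to the corresponding equilibrium. This equilibrium is the unique maximizer of $H$ on $\RR_+^N$, because every maximizer is saturated. The superlevel sets of $H$ are compact, forward invariant, and shrink to it. This gives Lyapunov stability.\qed

\subsection{Proof of Lemma \ref{lem:var}}\label{app:var}
For $\omega$ in the upper half-plane and $\mathsf g=\mathsf g(\omega)$,
\[
\int\log|\omega-u|\,\pi_y(du)=\operatorname{Re}(\omega\mathsf g)-1-\log|\mathsf g|+y\log|1-\mathsf g| .
\]
Indeed, both sides are real parts of primitives of $\mathsf g$, and they agree at infinity. Let $\omega\to\lambda$. Then $\mathsf g$ tends to a root of the polynomial $\lambda X^2-(\lambda+1-y)X+1$.

Suppose first that $y<(\sqrt\lambda-1)^2$. The roots are real, with $0<\chi_1<\lambda^{-1/2}<\chi_2$, and $\mathsf g(\lambda)=\chi_1$ by continuity from $+\infty$. So $\Lambda=\ell(\chi_1)$, where
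\[
\ell(u)=\lambda u-1-\log u+y\log(1-u),\qquad \ell'(u)=-\frac{\lambda(u-\chi_1)(u-\chi_2)}{u(1-u)}.
\]
Thus $\chi_1$ is the unique minimizer of $\ell$ on $(0,\lambda^{-1/2}]$. Taking $b=\chi$ gives $\Theta(b)=\ell(\chi_1)-\ell(\chi)\le0$, with equality only if $\chi=\chi_1$. Writing $\chi_1=1/(1+d)$, the equation for the root becomes $\lambda=(d+y)(1+1/d)$. Finally, $(d^2-y)/(d(1+d))=1-\lambda\chi_1^2>0$. This is case (a).

Suppose now that $(\sqrt\lambda-1)^2\le y<\lambda$. The roots are complex conjugate or equal, so $|\mathsf g|^2=1/\lambda$, $|1-\mathsf g|^2=y/\lambda$, and
\[
\Lambda=\frac{\lambda-1-y}2+\frac12\log\lambda+\frac y2\log\frac y\lambda .
\]
Let $b$ minimize the strictly convex function $\Theta$ on $(-\infty,1)$. We have $\Theta'(0)=y-\lambda<0$, and
\[
\Theta'(\chi)=\frac y{1-\chi}+\frac1\chi-\lambda\ge(1+\sqrt y)^2-\lambda\ge0 .
\]
The first inequality is strict except for one value of $\chi$. So $0<b\le\chi$, with $b=\chi$ for at most one $\chi$. The derivative of $\min\Theta$ with respect to $\chi$ is $(1-b^2/\chi^2)/\chi$. Hence $\min\Theta$ is strictly increasing in $\chi$. At $\chi=\lambda^{-1/2}$, the minimizer satisfies $(1-b)^2=y/\lambda$, and substitution gives $\min\Theta=0$. So $\Theta(b)\le0$, with equality only in case (b).\qed

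\subsection{Proof of Lemma \ref{lem:lind}}\label{app:lind}
Let $\beta=\log^2N$. Replacing $\max_\omega R_\omega$ with $\beta^{-1}\log\sum_\omega e^{\beta R_\omega}$ changes it by $O(N/\log N)$. It is therefore enough to compare the expectations of $f=(\sum_\omega e^{\beta R_\omega})^{\ell/\beta}$. The chain rule gives $|\partial_jf|\le Df$ and $|\partial_j^3f|\le D^3f$, with $D=O(\beta M^4)$. Note that $DL/\sqrt P\to0$.

Fix all variables but one, and view $f$ as a function of that one. Then $e^{-D|u|}\le f(u)/f(0)\le e^{D|u|}$. The first two moments of $X_j$ and $X_j'$ agree, and $\EE|X_j|^3\le LP^{-3/2}$. Taylor's formula gives, for large $N$,
\[
|\EE f(X_j)-\EE f(X'_j)|=O(D^3LN^{-3/2})f(0),\qquad\EE f(X_j')\ge f(0)/2 .
\]
So replacing one variable multiplies the expectation by $1+O(D^3LN^{-3/2})$. After $O(N^2)$ replacements, its logarithm has changed by $O(N^{1/2}LM^{12}\log^6N)=O(N^{0.91}\log^6N)=o(N)$.\qed

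\end{document}
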